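# Nondeterministic Counterfactuals without Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Beckers' nondeterministic causal models, a variable whose parents keep their actual values keeps its own actual value in a counterfactual world. These models are still local hidden-variable models, so they cannot describe entangled systems. I ask how far this rule extends beyond them. I show that it can be maintained for all quantum common causes, and more generally for all *almost quantum* ones, by a semantics that reduces to Beckers' in the classical case. The main result is that this class cannot be enlarged. Any no-signalling correlation that is not almost quantum can be combined with an almost quantum one into a causal model where the rule contradicts the interventional probabilities. It follows that the almost quantum correlations are a maximal product-closed class of Bell correlations satisfying local orthogonality.

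## 1. Introduction

Probabilistic Nondeterministic Structural Causal Models, or PNSCMs, give a meaning to counterfactuals without assuming that mechanisms are functions (Beckers, 2025a). Their central operation is the *actualized refinement*. Each mechanism is made to repeat its actual output whenever it receives its actual input, and it remains random on all other inputs.

One motivation for these models is that the world need not be deterministic. Yet they do not cover quantum mechanics, the standard example of a nondeterministic theory. Conditional on the exogenous variables, the mechanisms of a PNSCM are independent, so every PNSCM satisfies the Bell inequalities. Is the actualized refinement to blame for this, or only the exogenous variables?

There is reason to suspect the refinement. It implies that Bob's outcome would have been the same had Alice measured something else, which resembles a premise of Bell's theorem. It also constrains the descendants of an intervention, whenever their parents happen to return to their actual values. On the other hand, it only compares *two* worlds at a time.

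I show that this restriction makes the rule consistent with every quantum common cause, and I determine where it stops being consistent. The boundary is the set of almost quantum correlations of Navascués et al. (2015), which was introduced for reasons unrelated to counterfactuals.

Section 2 defines the models, and Section 3 constructs their semantics. Section 4 compares it to that of PNSCMs. Section 5 states the main theorem and discusses earlier work. The proofs are in the Appendix.

## 2. Nonlocal Causal Models

I describe the mechanisms by their joint behavior, without saying what correlates them.

**Definition 1.** A *box* $B$ has finitely many parties, each with finite nonempty sets of inputs and outputs. For each tuple $x$ of inputs it gives a distribution $B(a|x)$ over tuples $a$ of outputs. It must be *no-signalling*: the distribution of the outputs of any set of parties depends only on the inputs of those parties.

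An *event* is a pair $e=(a|x)$. Two events *clash* if some party has the same input in both but different outputs. The *product* $B\otimes E$ consists of independent boxes $B$ and $E$ on disjoint sets of parties.

**Definition 2.** A *vector representation* of $B$ consists of a unit vector $\psi$ and a vector $\psi_e$ for each event, in a real inner product space, such that
$$\langle\psi,\psi_e\rangle=\|\psi_e\|^2=B(e),\qquad \psi_e\perp\psi_{e'}\ \text{ whenever $e$ and $e'$ clash.}$$
A box is *almost quantum* if it has a vector representation.

This is the semidefinite form of the usual definition (Navascués et al., 2015; Acín et al., 2015). A box is *quantum* if each party measures its own part of a shared quantum state $\psi$. Such a box is almost quantum: let $\psi_e$ be the image of $\psi$ under the product of the projectors for $e$, and use the real part of the inner product. Taking tensor products of vectors shows that products of almost quantum boxes are almost quantum.

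**Definition 3.** A *nonlocal causal model* consists of a directed acyclic graph on finitely many variables, each with a finite range, and a box $B$ with one party for each variable $X$. That party's inputs are the settings of the parents of $X$, and its outputs are the values of $X$.

A *state* $v$ assigns a value to each variable, and thereby determines an input tuple $pa(v)$. Let $I$ be an intervention $\vec Y\gets\vec y$. If $v$ disagrees with $\vec y$ then $P_I(v)=0$, and otherwise
$$P_I(v)=\sum_{a:\ a\text{ agrees with }v\text{ outside }\vec Y}B(a\,|\,pa(v)).\tag{1}$$
Summing out the variables in reverse causal order, and using no-signalling, shows that $P_I$ is a distribution. I write $P$ when $I$ is empty.

A model is *built from* a box $C$ if each party of $C$ supplies the value of one variable, receiving as input a function of that variable's parents, and all remaining variables are functions of their parents. If $C$ is almost quantum then so is the box of the model. Indeed, give an event the zero vector if it violates one of these functions, and otherwise the vector of the corresponding event of $C$.

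## 3. The Counterfactual Semantics

Consider a state $v$ under $I$ and a state $v'$ under $I'$. Call them *compatible* if every variable that is intervened on in neither, and whose parents have the same values in both, has the same value in both. The actualized refinement requires counterfactual states to be compatible with the actual one. As long as we only ask what is possible, this can always be arranged.

**Proposition 4.** In any nonlocal causal model, each $v$ with $P_I(v)>0$ is compatible with some $v'$ such that $P_{I'}(v')>0$.

Any obstruction must therefore come from the probabilities.

**Definition 5.** An *actualizing semantics* for a model gives a distribution $P(v'\,|\,v,I)$ for each intervention $I$ and each actual state $v$ with $P(v)>0$, such that:

- **Actualization.** $P(v'\,|\,v,I)>0$ only if $v'$ is compatible with $v$.
- **Averaging.** $\sum_vP(v)\,P(v'\,|\,v,I)=P_I(v')$.

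Equivalently, for each $I$ we need a *coupling* of $P$ and $P_I$, that is, a joint distribution with these marginals, which is supported on compatible pairs.

Given a vector representation, define $\psi^I_v$ by replacing each term of (1) with the vector of that event. Set $\psi_v^I=0$ if $v$ disagrees with $I$, and omit the superscript for the empty intervention. Let
$$Q_I(v,v')=\langle\psi_v,\psi^I_{v'}\rangle .$$
For quantum boxes this is the real part of the Kirkwood–Dirac quasiprobability. It has the required marginals and vanishes on incompatible pairs, but it can be negative. The negative entries can always be removed.

**Theorem 6.** If the box of a model is almost quantum, then for each $I$ there is a coupling $J_I$ of $P$ and $P_I$ with
$$J_I(v,v')\le 2\max\{Q_I(v,v'),0\}.\tag{2}$$
Hence the model has an actualizing semantics.

To have a definite semantics, let $J_I$ be the coupling satisfying (2) that is closest to $Q_I$ in Euclidean distance. It is unique by convexity. It depends on the vector representation, just as classical counterfactuals depend on more than the interventional distributions.

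## 4. Comparison to the Classical Semantics

A PNSCM induces the box
$$B(a|x)=\sum_uP(u)\prod_XP_X(a_X\,|\,x_X,u),$$
where $u$ is the context and $x_X$ is a setting of the endogenous parents of $X$. This box has a natural vector representation. Draw $u$, and then independently draw a response $\rho_{X,z}\sim P_X(\cdot\,|\,z,u)$ for every variable $X$ and parent setting $z$. In the resulting $L^2$ space, let $\psi=1$, and let $\psi_{(a|x)}$ indicate that $\rho_{X,x_X}=a_X$ for all $X$.

**Proposition 7.** For this representation, $J_I$ is the joint distribution of the actual and counterfactual states under Beckers' semantics.

Beckers treats several counterfactual worlds as independent given the actual one. He does not require them to be compatible *with each other*. The following example, which restates the quantum violation of Bonet's (2001) inequality by Van Himbeeck et al. (2019), shows that such a requirement would make Theorem 6 false.

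For $\gamma\in[0,1]$, let $B_\gamma$ be the binary two-party box that gives an event probability $\gamma/2$ if $a_1\oplus a_2=x_1x_2$, and $(1-\gamma)/2$ otherwise. It is quantum for $\gamma_*=(2+\sqrt2)/4$.

**Example 1.** Take the graph $Z\to X\to Y$ with $Z\in\{0,1,2\}$. If $Z<2$, then $X$ is the first output of $B_{\gamma_*}$ on input $Z$. If $Z=2$, then $X=0$. Let $Y$ be the second output on input $X$. Then
$$P_{Z\gets0}(Y=X)+P_{Z\gets1}(Y=0)+P_{Z\gets2}(Y=1)=2\gamma_*+\tfrac12>2.$$
So any coupling of the three worlds sometimes makes all three statements true. The third world then has $(X,Y)=(0,1)$. Compatibility with it forces the others to be $(1,1)$ and $(1,0)$, which are incompatible with each other.

No PNSCM with this graph reproduces these distributions, since its responses would supply three pairwise compatible worlds. The model nevertheless has an actualizing semantics by Theorem 6.

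## 5. Characterization and Related Work

No-signalling does not suffice for an actualizing semantics. The events in the next example are taken from Fritz et al. (2013). I arrange them so that they occur in just two worlds.

**Example 2.** Let $A_1,A_2$ be the parties of the Popescu–Rohrlich box $B_1$, and $C_1,C_2$ those of $B_{\gamma_*}$. A binary variable $Z$ has the equation $Z=0$. Party $A_1$ receives $Z$, and $C_2$ receives $Z\lor A_1$. The pair $(A_2,C_1)$ receives

- $(C_2,C_2)$ if $A_1=0$ and $Z=0$;
- $(1,0)$ if $A_1=0$ and $Z=1$;
- $(0,1)$ if $A_1=1$.

Each input is stored in a variable of its own, which is the only parent of the party receiving it.

List the parties in the order $A_1A_2C_1C_2$. The actual world can realize $(0000|0000)$, $(1110|0011)$ and $(0011|0110)$. The intervention $Z\gets1$ can realize $(1101|1011)$ and $(0111|1101)$. Each event in the first list clashes with each in the second. All five have probability $\gamma_*/4$, and $5\gamma_*/4>1$. So there is no actualizing semantics.

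The main result is that every box outside the almost quantum set can be exposed in this way. To state it fully, recall that a box satisfies *local orthogonality* if every set of pairwise clashing events has total probability at most 1 (Fritz et al., 2013).

**Theorem 8.** For a box $B$ with any numbers of parties, inputs and outputs, the following are equivalent.

1. $B$ is almost quantum.
2. For every almost quantum box $E$, every model built from $B\otimes E$ has an actualizing semantics.
3. For every almost quantum box $E$, the product $B\otimes E$ satisfies local orthogonality.

When these conditions fail, the second already fails for an intervention on a single binary variable.

**Corollary 9.** Among classes of boxes closed under products, the almost quantum boxes are maximal with the property that all models built from them have an actualizing semantics. They are also maximal with the property of satisfying local orthogonality.

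The proof starts from a set of vectors certifying that $B$ is not almost quantum. The difficulty is that their orthogonalities need not come from any party's having the same input twice. I create such coincidences by letting parties be the columns of a finite plane and letting experiments follow lines. A theorem of Rédei and Megyesi then shows that the other experiments on these parties impose no further constraints, once enough classical noise has been added.

### 5.1 Related Work

The closest results to Theorem 8 are those of Yan (2013), Amaral et al. (2014) and Acín et al. (2015). They exclude a correlation by pairing it with an experiment that has the complementary exclusivity graph. The first step of my proof adapts their use of the duality for the theta body.

Their auxiliary experiment is quantum, but it is a general contextuality experiment. Its exclusivities are not required to be clashes between parties of a box, so their argument yields no violation of local orthogonality or of Definition 5. It also adds up probabilities over arbitrarily many experiments. Theorem 8 stays within Bell scenarios and uses only two experiments, with an auxiliary box that is almost quantum. Henson and Sainz (2015) characterize the same set by a different principle, concerning macroscopic limits.

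That almost quantum boxes satisfy local orthogonality is known (Acín et al., 2015; Navascués et al., 2015). The proof of Theorem 6 combines a quantitative form of this fact with a network flow. The idea of coupling two quantum measurements by a flow is due to Aaronson (2005).

Suresh et al. (2023) and Banerjee et al. (2026) develop other semantics for quantum counterfactuals. To my knowledge, they do not ask when Definition 5 can be satisfied. Galhotra and Halpern (2024), Beckers (2025b) and Watson and Beckers (2026) study counterfactuals for random mechanisms whose common causes are classical.

## 6. Conclusion

The actualized refinement does not depend on hidden variables. It is consistent with all almost quantum common causes, and adding any other no-signalling box to these makes it inconsistent. I have not shown that this is the only maximal class, nor that the box $E$ in Theorem 8 can always be chosen quantum.

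## Appendix

### A.1 Proofs for Sections 3 and 4

**Proof of Proposition 4.** Choose an event $(a\,|\,pa(v))$ that contributes positively to (1). We build $v'$ in causal order, modifying this event as we go.

On reaching $X$, give it the input determined by the part of $v'$ already built. If that is its old input, keep its output. Otherwise, no-signalling guarantees that some output of $X$ keeps the probability of the event positive, with all other parties unchanged. Choose such an output. Let $v'_X$ be the value prescribed by $I'$ if there is one, and the output of $X$ otherwise.

The final event contributes positively to $P_{I'}(v')$, and $v'$ is compatible with $v$ by construction. ∎

**Proof of Theorem 6.** The events summed in (1) clash pairwise, so
$$\langle\psi,\psi^I_v\rangle=\|\psi^I_v\|^2=P_I(v).$$
If two states are incompatible, every event summed for one clashes with every event summed for the other, so their vectors are orthogonal.

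Two distinct states that agree with the same intervention are incompatible at the first variable where they differ. Hence, for fixed $I$, the vectors $\psi_v^I$ are pairwise orthogonal. Their sum has norm 1 and inner product 1 with $\psi$, so it equals $\psi$. Thus $Q_I$ has marginals $P$ and $P_I$, and it vanishes on incompatible pairs.

Write $Q^+=\max\{Q_I,0\}$. Form a network with an arc from the source to each actual state $v$, of capacity $P(v)$. Add arcs $v\to v'$ of capacity $2Q^+(v,v')$, and an arc from each counterfactual state $v'$ to the sink, of capacity $P_I(v')$.

Consider a cut. Let $A$ be the actual states on the source side and $C$ the counterfactual states on the sink side. The capacity of the cut is
$$2-P(A)-P_I(C)+2\sum_{A\times C}Q^+\ \ge\ 1+\Big\|\psi-\sum_{v\in A}\psi_v-\sum_{v'\in C}\psi^I_{v'}\Big\|^2\ \ge\ 1,$$
because the squared norm equals $1-P(A)-P_I(C)+2\sum_{A\times C}Q_I$. By the max-flow min-cut theorem there is a flow of value 1. Its values on the middle arcs form the required coupling. ∎

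**Proof of Proposition 7.** Here $Q_I(v,v')$ is the probability that the responses produce $v$ without intervention and $v'$ under $I$. It is a coupling satisfying (2), so $J_I=Q_I$.

Conditioning on $u$ and $v$ fixes $\rho_{X,z}=v_X$ for the actual parent setting $z$ of each $X$. All other responses remain independent, with their original distributions. This is exactly the actualized refinement at $(u,v)$. ∎

### A.2 Lemmas on the Finite Plane

Let $p\ge7$ be a prime. A *column* of $\mathbb F_p^2$ is a set $\{i\}\times\mathbb F_p$, and *line* means non-vertical line. Divide the $p$ slopes into two sets, of sizes $(p-1)/2$ and $(p+1)/2$. Let $\mathcal L_0$ and $\mathcal L_1$ be the corresponding families of lines. Every line of one family meets every line of the other. A set is *thin* if it has at most one point in each column.

The Rédei–Megyesi theorem states that $p$ points of $\mathbb F_p^2$ that are not collinear determine at least $(p+3)/2$ directions (Rédei, 1970; Lovász and Schrijver, 1981).

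**Lemma 10.** A thin set $T$ that meets every line of $\mathcal L_{1-k}$ is a line of $\mathcal L_k$.

**Proof.** A parallel class consists of $p$ disjoint lines, and $|T|\le p$. So $|T|=p$, and $T$ meets each line of $\mathcal L_{1-k}$ exactly once. All directions determined by $T$ are therefore slopes of $\mathcal L_k$. There are at most $(p+1)/2$ of these, so $T$ is collinear. ∎

A *coloring* is a map $w:\mathbb F_p^2\to\{0,1,2\}$. Let $\mathcal W$ be the span of the real functions of $w$ that depend only on its restriction to one thin set. For $L\in\mathcal L_k$, define:

- $D_L$, the set of colorings that are constantly $k$ on $L$;
- $N_L$, the space of functions that depend only on $w|_L$ and vanish whenever the color $1-k$ occurs on $L$.

Let $N_k=\sum_{L\in\mathcal L_k}N_L$.

A *monomial avoiding the color $j$*, with support $T$, is a product $\prod_{z\in T}1[w(z)=o_z]$ in which all $o_z\ne j$. For any set $T_0$, the monomials avoiding $j$ with support contained in $T_0$ form a basis of the functions of $w|_{T_0}$. In particular, expansions of members of $\mathcal W$ involve only thin supports. Setting $w=j$ on a line deletes the monomials whose supports meet that line, and leaves the others unchanged.

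**Lemma 11.** A function $f\in\mathcal W$ vanishes on $D_L$ for all $L\in\mathcal L_{1-k}$ if and only if $f\in N_k$.

**Proof.** Expand $f$ in monomials avoiding $1-k$. If it vanishes as stated, each support that occurs meets every line of $\mathcal L_{1-k}$. By Lemma 10 that support is a line of $\mathcal L_k$, so the monomial belongs to $N_k$. The converse holds because lines from different families meet. ∎

**Lemma 12.** Let $\varphi\in\mathcal W$. Suppose that for each $k$ and each $L\in\mathcal L_k$, some member of $N_k$ agrees with $\varphi$ on $D_L$. Then $\varphi\in\mathbb R+N_0+N_1$.

**Proof.** First expand $\varphi$ in monomials avoiding 1. Suppose that a support $T$ occurs which is contained in no line. By Lemma 10, $T$ misses some $L\in\mathcal L_1$, so its monomial survives restriction to $D_L$. But every support in the expansion of a member of $N_1$ is contained in a line. This contradicts the hypothesis. Hence $\varphi=\sum_K\varphi_K$, where $K$ ranges over lines and $\varphi_K$ depends only on $w|_K$.

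Call a function *additive* if it is a sum of functions of single colors $w(z)$. Fix $K\in\mathcal L_k$ and a parallel line $L\neq K$. Choose $n=\sum_{K'\in\mathcal L_k}n_{K'}$, with $n_{K'}\in N_{K'}$, that agrees with $\varphi$ on $D_L$. Fix all colors outside $K$, using $k$ on $L$. Then $\varphi-n$ vanishes as a function of $w|_K$. Every other line meets $K$ at most once, so $\varphi_K-n_K$ is additive. Doing this for every $K$ gives
$$\varphi=\alpha+n^0+n^1,\qquad \alpha\text{ additive},\quad n^k\in N_k .$$

It remains to show that $\alpha$ is constant. Given a point $z$, choose $L\in\mathcal L_1$ that misses it. By the hypothesis and Lemma 11, $\alpha$ agrees on $D_L$ with a member of $N_1$. Color $L$ with 1, let $w(z)$ vary, and color all other points with 0. Every line other than $L$ then contains a 0, so members of $N_1$ do not vary with $w(z)$. Since $\alpha$ is additive, it does not depend on $w(z)$ at all. ∎

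### A.3 Proof of Theorem 8

Suppose that $B$ and $E$ are almost quantum. Then so is $B\otimes E$, and condition 2 follows from Theorem 6. Condition 3 holds because, for pairwise clashing events,
$$1-\sum_e(B\otimes E)(e)=\Big\|\psi-\sum_e\psi_e\Big\|^2\ge0.$$

From now on, suppose that $B$ is not almost quantum. We construct one box $E$ that refutes both conditions. Let $\mathrm{In}$ be the set of input tuples of $B$, and fix $x^*\in\mathrm{In}$. Write $x(e)$ for the input tuple of an event $e$.

**Step 1: a certificate.** For a graph $H$, the theta body $\mathrm{TH}(H)$ consists of the tuples $(q_s)$, indexed by vertices, for which there are a unit vector $\chi$ and vectors $\chi_s$ with
$$\langle\chi,\chi_s\rangle=\|\chi_s\|^2=q_s,\qquad \chi_s\perp\chi_t\ \text{ for adjacent } s,t.$$
A nonnegative tuple $b$ belongs to $\mathrm{TH}(H)$ if and only if $\sum_sb_sq_s\le1$ for all $q\in\mathrm{TH}(\overline H)$, where $\overline H$ is the complement of $H$ (Grötschel et al., 1986; Schrijver, 2003, Ch. 67).

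Let $H$ have a vertex $s=(k,e)$ for each *side* $k\in\{0,1\}$ and each event $e$ of $B$, and let $b_s=B(e)$. Distinct vertices on the same side are adjacent if their events have the same inputs. Vertices on opposite sides are adjacent if their events clash.

Suppose that vectors $\psi,\psi_{k,e}$ witnessed $b\in\mathrm{TH}(H)$. For fixed $k$ and $x$, the sum of the $\psi_{k,e}$ with $x(e)=x$ has norm 1 and inner product 1 with $\psi$, so it equals $\psi$. Hence
$$B(e)=\sum_{e':\,x(e')=x(e)}\langle\psi_{0,e},\psi_{1,e'}\rangle=\langle\psi_{0,e},\psi_{1,e}\rangle .$$
This gives $\psi_{0,e}=\psi_{1,e}$, so these vectors would represent $B$. Therefore $b\notin\mathrm{TH}(H)$, and there is $q\in\mathrm{TH}(\overline H)$, with witnesses $\chi,\chi_s$, such that
$$\beta:=\sum_sb_sq_s>1 .$$

Let $S$ range over the empty set, the singletons, and the edges of $H$. Define signed weights by
$$\nu(\{s,t\})=\langle\chi_s,\chi_t\rangle,\qquad \nu(\{s\})=q_s-\sum_{t\text{ adjacent to }s}\nu(\{s,t\}),$$
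and choose $\nu(\emptyset)$ to make the total weight 1. Then $\sum_{S\ni s}\nu(S)=q_s$. Since distinct nonadjacent vertices of $H$ have orthogonal vectors, for all reals $c,c_s$ we have
$$\sum_S\nu(S)\Big(c+\sum_{s\in S}c_s\Big)^2=\Big\|c\chi+\sum_sc_s\chi_s\Big\|^2\ge0.\tag{3}$$

**Step 2: the parties of $E$.** Choose a prime $p\ge7$ that is at least the number of events of $B$. The box $E$ has $p+1$ parties.

- The *selector* has inputs $\{0,1\}$. Its outputs are the members of $\mathrm{In}$ and the lines.
- For each $i\in\mathbb F_p$, *column party* $i$ has inputs $\mathbb F_p$ and outputs $\{0,1,2\}$.

A *table* $(r_0,r_1,w)$ prescribes an output for each party and input. The selector answers $k$ with $r_k$, and column party $i$ answers $j$ with $w(i,j)$. For an event $d$ of these parties, let $1_d$ be the indicator of the tables that produce it. The span $\mathcal F$ of these indicators consists of the functions
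$$f^0(r_0,w)+f^1(r_1,w),\qquad f^k(r,\cdot)\in\mathcal W\text{ for all }k,r .$$

Call a table *easy* if, for some $k$, $r_k$ is a line $L\in\mathcal L_k$ and $w\in D_L$. This cannot hold for both values of $k$, since the two lines would meet.

*Claim.* If $h\in\mathcal F$ vanishes on all easy tables, then
$$h=c+n^0(r_0,w)+n^1(r_1,w),\qquad c\in\mathbb R,\quad n^k(r,\cdot)\in N_k\text{ for all }k,r.\tag{4}$$

To see this, write $h=\varphi(w)+g^0(r_0,w)+g^1(r_1,w)$, where $\varphi$ and all $g^k(r,\cdot)$ lie in $\mathcal W$ and $g^k(x^*,\cdot)=0$. For $L\in\mathcal L_k$, $w\in D_L$ and every $r$,
$$\varphi(w)+g^k(L,w)+g^{1-k}(r,w)=0 .$$
Taking $r=x^*$ shows that $\varphi=-g^k(L,\cdot)$ on $D_L$. Consequently $g^{1-k}(r,\cdot)$ vanishes on $D_L$ for all $L\in\mathcal L_k$, and so it belongs to $N_{1-k}$ by Lemma 11. This holds for both values of $k$, so $\varphi$ satisfies the hypothesis of Lemma 12. The claim follows.

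**Step 3: writing the certificate into tables.** Give each vertex $s=(k,e)$ a line $L_s\in\mathcal L_k$, choosing distinct parallel lines for vertices on the same side. Define a pattern $\pi_s$ on $L_s$ as follows. It has color 2 at $L_s\cap L_t$ for each neighbor $t$ of $s$ on the opposite side, and color $k$ elsewhere.

For each $S$ from Step 1, define a table $\lambda_S$.

- Color three fixed columns with 0 and the others with 1. Then overwrite $L_s$ with $\pi_s$ for each $s\in S$. This is consistent, because two such lines either are parallel or both have color 2 where they meet.
- Put $r_k=x(e)$ if $(k,e)\in S$, and $r_k=x^*$ if $S$ has no vertex on side $k$. This is consistent, because neighbors on the same side have the same inputs.

No $\lambda_S$ is easy. A line other than the $L_s$ with $s\in S$ has had at most two points overwritten, so it still contains both a 0 and a 1. This has two consequences.

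First, $\lambda_S$ shows the pattern $\pi_s$ on $L_s$ if and only if $s\in S$.

Second, let $h$ have the form (4). For each $k$ and $r$, fix a decomposition $n^k(r,\cdot)=\sum_{L\in\mathcal L_k}n^k_L(r,\cdot)$ with $n^k_L(r,\cdot)\in N_L$. At $\lambda_S$ only the overwritten lines contribute, so
$$h(\lambda_S)=c+\sum_{s=(k,e)\in S}n^k_{L_s}(x(e),\pi_s).$$
Each summand depends on $s$ alone.

Regard $\nu$ as a signed measure with weight $\nu(S)$ on $\lambda_S$, and write $\nu(f)$ for the integral of $f$. By the claim and (3),
$$\nu(h^2)\ge0\quad\text{for all $h\in\mathcal F$ that vanish on the easy tables.}\tag{5}$$

**Step 4: the box $E$.** Let $\mu_{\rm easy}$ and $\mu_{\rm all}$ be the uniform distributions on the easy tables and on all tables. Choose $\delta\in(0,1)$ with $(1-\delta)\beta>1$, and put
$$\nu'=(1-\delta)\nu+\delta\mu_{\rm all},\qquad \mu=(1-\varepsilon)\mu_{\rm easy}+\varepsilon\nu' .$$

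Consider the compact set of $h\in\mathcal F$ with $\mu_{\rm all}(h^2)=1$ and $\nu'(h^2)\le0$. By (5), none of its members vanishes on all easy tables. On this set $\mu_{\rm easy}(h^2)$ is therefore bounded away from zero, while $\nu'(h^2)$ is bounded. Thus for small enough $\varepsilon\in(0,1)$ we have $\mu(h^2)>0$ for all nonzero $h\in\mathcal F$. Fix such an $\varepsilon$.

Define $E(d)=\mu(1_d)$. These numbers are nonnegative because $1_d=1_d^2$. They are normalized and no-signalling because the outputs of each table are, and $\mu$ has total weight 1.

Equip $\mathcal F$ with the inner product $\mu(hh')$. Clashing events have disjoint indicators, so $\psi=1$ and $\psi_d=1_d$ form a vector representation. Hence $E$ is an almost quantum box.

**Step 5: the model.** Begin with a binary variable $Z$ with equation $Z=0$. It is the input and only parent of the selector, whose output we call $r$. Every other party has as its only parent a deterministic variable that holds its input. These inputs are set in two stages.

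- The parties of $B$ receive $r$ if $r\in\mathrm{In}$, and $x^*$ otherwise. Let $e$ be the resulting event of $B$.
- A line is chosen: $L_{(Z,e)}$ if $r\in\mathrm{In}$, and $r$ itself otherwise. Column party $i$ receives the $j$ for which $(i,j)$ lies on that line.

Let regime 0 be the actual one, and let regime 1 be the intervention $Z\gets1$. A possible state in regime $k$ is *successful* if either $r\in\mathrm{In}$ and the column parties output $\pi_{(k,e)}$, or $r\in\mathcal L_k$ and they all output $k$.

*Successful states of different regimes are incompatible.* Their lines belong to different families, so they meet at a point $(i,j)$. Column party $i$ has the same parent value $j$ in both states. Its output lies in $\{0,2\}$ in regime 0 and in $\{1,2\}$ in regime 1. So the states are incompatible unless both outputs are 2.

In that case both selector outputs lie in $\mathrm{In}$, and the lines are $L_{(0,e)}$ and $L_{(1,e')}$ for the respective events $e,e'$ of $B$. Only one line of the form $L_{(1,\cdot)}$ passes through $(i,j)$, so the color 2 in $\pi_{(0,e)}$ shows that $(0,e)$ and $(1,e')$ are adjacent. Then $e$ and $e'$ clash, and the states are incompatible at a party of $B$.

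*The two probabilities of success add up to more than 1.* By (1), their sum is $\mu(\sigma)$, where
$$\sigma=1_{\rm easy}+\sum_{s=(k,e)}b_s\,1\big[r_k=x(e),\ w|_{L_s}=\pi_s\big].$$
This function is nonnegative, and it is at least 1 on easy tables. By Step 3, $\sigma(\lambda_S)=\sum_{s\in S}b_s$, so $\nu(\sigma)=\beta$. Therefore
$$\mu(\sigma)\ge(1-\varepsilon)+\varepsilon(1-\delta)\beta>1 .$$

Every coupling of $P$ and $P_{Z\gets1}$ thus gives positive probability to a pair of successful states. Such a pair is incompatible, so condition 2 fails.

Finally, each successful state determines an event of $B\otimes E$ with the same probability. Events from different regimes clash, as just shown. Distinct events from the same regime clash at the first party where the states differ. Their total probability exceeds 1, so condition 3 fails as well. ∎
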